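# Convergence of order greater than two for interior-point Newton methods for problems with simple bounds and Hölder continuous third derivatives, without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two interior-point Newton methods with memory are presented for bound constrained minimization. Each iteration evaluates one gradient and one Hessian, at strictly feasible points. Both methods converge q-quadratically near a solution satisfying the standard second order sufficient condition, whether or not strict complementarity holds. If the third derivative is Hölder continuous with known exponent, their local q-order is greater than two.

Let $m$ be the number of inactive variables, and let the third derivative be Lipschitz continuous. The first method evaluates both derivatives at the iterate, and its order solves $p=2+p^{-m}$. The second evaluates the Hessian at a separate point, and its order exceeds $1+\sqrt2$ for every $m$.

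Worst case lower bounds are given for deterministic methods. On $C^4$ objectives, the best order is $2+\Theta(2^{-m})$ in the first setting and tends to $1+\sqrt2$ in the second as $m\to\infty$. On $C^3$ objectives, no order above two can be guaranteed.

*Key words:* Bound constraints, interior-point algorithms, order of convergence, methods with memory, degeneracy, lower bounds.

## 1 Introduction

This paper studies how fast an interior-point Newton method can converge for the problem

$$
\text{minimize } f(x)\quad\text{subject to } x\in\mathcal B=\{x\in\mathbb R^n: a\le x\le b\}, \tag{1}
$$

where $a_i<b_i$ for all $i$. Derivatives are evaluated only in the interior $\mathcal B^\circ$. The solution $\bar x$ may be degenerate, which means that $\nabla f(\bar x)_i$ may vanish at an active bound.

**Assumptions.**

- (A1) $f$ is of class $C^2$ on an open set containing $\mathcal B$.
- (A2) $\nabla^2f$ is locally Lipschitz continuous on $\mathcal B$.
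- (A3) For some $\nu\in(0,1]$ and some linear map $T$,
$$\nabla^2f(x)=\nabla^2f(\bar x)+T[x-\bar x]+O(\|x-\bar x\|^{1+\nu})\quad\text{as } x\to\bar x \text{ in }\mathcal B .$$

Assumption (A3) holds if the third derivative of $f$ is Hölder continuous with exponent $\nu$ near $\bar x$.

Our starting point is the work of Heinkenschloss, Ulbrich and Ulbrich [9]. They changed the scaling in the method of Coleman and Li [4] and restored strict feasibility by a projection. Under (A1), (A2) and the strong second order sufficient condition, they proved local convergence with q-order up to two, without strict complementarity [9, Thms. 8, 9]. Their iteration uses one gradient and one Hessian.

Our aim is to exceed order two without further evaluations. Differences of earlier Hessians carry information on $T$, but only in the directions in which the iterates have moved. We therefore displace each iterate along one inactive coordinate, taking these coordinates in cyclic order. The displacement is large enough to fix the direction of the error, and small enough to preserve the order gained from knowing $T$.

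Let $m$ be the number of inactive variables at $\bar x$. Under (A1)–(A3) and a condition implied by standard second order sufficiency, Theorem 5 gives the local q-order $p>2$ determined by

$$
\begin{aligned}
p&=2+\nu p^{-m} &&\text{(choice I: Hessian at the iterate)},\\
p&=2+\min\{\nu,\ p^{-1}+\nu p^{-m-1}\} &&\text{(choice II: Hessian at a separate point)}.
\end{aligned} \tag{2}
$$

Each equation has exactly one positive solution, and it lies in $(2,3]$. For choice II, $p>1+\sqrt2$ whenever $\nu>\sqrt2-1$. If (A3) fails, both methods remain q-quadratic.

*Table 1. The orders (2) for $\nu=1$.*

| $m$ | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|
| choice I | 2.414 | 2.206 | 2.107 | $2$ |
| choice II | 2.547 | 2.471 | 2.438 | $1+\sqrt2$ |

Theorem 6 shows that, for deterministic methods, some smoothness beyond (A2) is necessary. It also shows that on $C^4$ objectives the gain of choice I is optimal up to a constant factor, and the order of choice II is optimal in the limit $m\to\infty$.

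Work on degenerate problems has mainly simplified the analysis or weakened the hypotheses. Kanzow and Klug [11] obtain quadratic convergence of affine-scaling methods through the identification technique of Facchinei, Fischer and Kanzow [8]. The strong second order condition can be relaxed for sequential quadratic programming [2] and for active-set Newton methods [7]. Nonisolated solutions are treated in [6,13], and [15] analyzes a recent superlinearly convergent affine-scaling method. The guaranteed orders in these papers do not exceed two. We take the identification step from [8] and the projection from [9], and we do not claim that quadratic convergence under our weaker condition is new.

Higher orders have a long history for smooth equations. Replacing a higher derivative by differences of earlier derivatives is classical in one variable [18], and related tensor approximations appear in [17,19]. In two or more variables, Woźniakowski [21] showed that memory does not raise the order of a stationary iteration when the position of the earlier points is unrestricted. We control that position, as is done for multivariate secant methods [10,16].

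The evaluation of the Hessian at a predicted midpoint in choice II is due to King [12] and Werner [20], who obtain order $1+\sqrt2$. With more smoothness than (A3), the composite method in [5] has order six for two residuals and two Jacobians. This averages $\sqrt6$ per pair, which choice II exceeds only for small $m$. Our comparison for choice II is therefore confined to the smoothness stated above.

The lower bounds use the adversary technique of [3,14]; see [1] for second order oracles. To our knowledge, the orders (2) for $m\ge2$ and the two $C^4$ lower bounds are new even without constraints.

Section 2 states the optimality conditions and defines the step, and Section 3 estimates its error. Section 4 contains the algorithm and the main theorem. The lower bounds are proved in Section 5, and Section 6 gives an example.

**Notations.** Norms are Euclidean, $\mathrm{Id}$ is the identity matrix, $P$ is the projection onto $\mathcal B$, and $R(x)=x-P(x-\nabla f(x))$. The letter $C$ denotes a constant that may change from line to line.

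## 2 Optimality conditions and basic formulation of the step

Throughout, $\bar x\in\mathcal B$ satisfies the first order condition $R(\bar x)=0$. Let $\bar I$ be the set of inactive indices. The active indices are split into $\bar A$, where $\nabla f(\bar x)_i\ne0$, and $\bar N$, where $\nabla f(\bar x)_i=0$. The standard second order sufficient condition reads:

**(OS)** There is $\alpha>0$ such that $s^T\nabla^2f(\bar x)s\ge\alpha\|s\|^2$ for all feasible directions $s$ at $\bar x$ with $s_{\bar A}=0$.

The strong condition used in [9] requires this inequality for all $s$ with $s_{\bar A}=0$. We need only the following regularity condition.

**(OR)** The block $\nabla^2f(\bar x)_{\bar I\bar I}$ is nonsingular, and there are $c_0,\vartheta>0$ with $\|x-\bar x\|\le c_0\|R(x)\|^\vartheta$ for all $x\in\mathcal B$ near $\bar x$.

**Lemma 1** *Under* (A1) *and* (A2), *condition* (OS) *implies* (OR) *with $\vartheta=1$.*

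**Proof.** By (OS) the block is positive definite. For $x\in\mathcal B$ near $\bar x$, put $s=P(x-\nabla f(x))-\bar x$. This is a feasible direction with $s_{\bar A}=0$, so $\nabla f(\bar x)^Ts=0$. The variational inequality for $P$ gives $\nabla f(x)^Ts\le R(x)^Ts$. Since $x-\bar x=s+R(x)$, expanding $\nabla f$ at $\bar x$ yields

$$\alpha\|s\|\le C\|R(x)\|+C\|x-\bar x\|^2 .$$

Insert this in $\|x-\bar x\|\le\|s\|+\|R(x)\|$ and absorb the quadratic term. $\square$

Given $x^0\in\mathcal B^\circ$ with $R(x^0)\ne0$, we estimate the active set as in [8]:

$$
A=\Big\{i:\ \min\{x_i^0-a_i,\ b_i-x_i^0\}\le \frac1{\log(2+1/\|R(x^0)\|)}\Big\}. \tag{3}
$$

Let $I$ be the complement of $A$ and let $m=|I|$. Let $c_i$ be a bound nearest to $x_i^0$.

**Lemma 2** *If* (A1) *and* (OR) *hold and $x^0$ is close to $\bar x$, then $I=\bar I$ and $c_A=\bar x_A$.*

**Proof.** The threshold in (3) tends to zero as $x^0\to\bar x$, which excludes the inactive indices. It eventually exceeds $c_0\|R(x^0)\|^\vartheta\ge\|x^0-\bar x\|$, which includes the active ones. The last assertion follows from $a<b$. $\square$

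Let $D$ be diagonal with entries $1$ on $I$ and $0$ on $A$, and let $E=\mathrm{Id}-D$. Define

$$
F(x)=D\nabla f(x)+E(x-c),\qquad M(x)=F'(x)=D\nabla^2f(x)+E .
$$

In the situation of Lemma 2, $F(\bar x)=0$ and $M(\bar x)$ is nonsingular.

Suppose that $M_l=M(y^l)$ is known for $l\le j$. For $x\in\mathcal B$ put

$$
\tilde s=-M_j^{-1}F(x),\qquad w=x+\tilde s/2 .
$$

We approximate $M(w)-M_j$ by interpolation. Consider the $m\times m$ system

$$
\sum_{l=j-m}^{j-1}\lambda_l\,(\delta^l)_I=(w-y^j)_I,\qquad \delta^l=\frac{y^l-y^j}{\|y^l-y^j\|}. \tag{4}
$$

We call the memory *usable* if $j\ge m\ge1$, all $\delta^l$ are defined, (4) has a unique solution, and $\|\lambda\|\le2\|w-y^j\|$. In that case set

$$
G=\sum_{l=j-m}^{j-1}\lambda_l\,\frac{M_l-M_j}{\|y^l-y^j\|}.
$$

Otherwise set $G=0$. The *corrected step* is

$$
S_j(x)=\tilde s-M_j^{-1}G\tilde s. \tag{5}
$$

Since $EM_j^{-1}=E$ and $EG=0$, we have

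$$
E(x+\tilde s)=E(x+S_j(x))=Ec. \tag{6}
$$

## 3 Basic error estimates

In this section (A1), (A2), (OR) and the conclusion of Lemma 2 hold. Let $\mathcal U$ be the intersection of $\mathcal B$ with a small ball about $\bar x$, of radius at most one. We choose it so that $M$ is Lipschitz continuous and $M^{-1}$ is bounded on $\mathcal U$, and $\bar x$ is the only zero of $F$ there. The constants below do not depend on the points chosen in $\mathcal U$.

For $x\in\mathcal U$ write $d=x-\bar x$ and $e=\|d\|$. Then

$$
F(x)=\tilde Md,\qquad \tilde M=\int_0^1M(\bar x+\tau d)\,d\tau .
$$

Under (A3) we have, for $y\in\mathcal U$,

$$
\begin{aligned}
M(y)&=M(\bar x)+DT[y-\bar x]+O(\|y-\bar x\|^{1+\nu}),\\
\tilde M&=M(\bar x)+DT[d/2]+O(e^{1+\nu}).
\end{aligned}\tag{7}
$$

**Lemma 3** *Let $x$ and the points $y^l$ lie in $\mathcal U$. Put $r_l=\|y^l-\bar x\|$ and $r=\max\{e,r_j\}$.*

i. *We have $\|x+S_j(x)-\bar x\|\le Cer$.*

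ii. *Suppose also that* (A3) *holds, the memory is usable, $r\le r_l/2$ for $j-m\le l<j$, and*

$$
\|E(v-\bar x)\|\le32\|v-\bar x\|^2\quad\text{for } v=x,\,y^{j-m},\dots,y^j. \tag{8}
$$

*Then, with $\hat r=\max_{j-m\le l<j}r_l$,*

$$
\|x+S_j(x)-\bar x\|\le Ce\,r\,\hat r^{\,\nu}.
$$

**Proof.** i. Since $\|\tilde M-M_j\|\le Cr$,

$$
d+\tilde s=-M_j^{-1}(\tilde M-M_j)d=O(er). \tag{9}
$$

Hence $\|w-y^j\|\le Cr$. The difference quotients in $G$ are bounded by (A2), so the test on $\lambda$ gives $\|G\|\le Cr$. From (5) and (9),

$$
d+S_j(x)=-M_j^{-1}\big[(\tilde M-M_j-G)d+G(d+\tilde s)\big]. \tag{10}
$$

The two terms in brackets are $O(er)$ and $O(er^2)$. This proves i.

ii. By (9), $w-\bar x=d/2+O(er)$. Thus (7) gives

$$
\tilde M-M_j=DT[w-y^j]+O(r^{1+\nu}).
$$

Because $\|y^l-y^j\|\ge r_l/2$ and $\|\lambda\|\le Cr$, it also gives

$$
G=DT\Big[\sum_l\lambda_l\delta^l\Big]+O(r\hat r^{\,\nu}).
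$$

By (4), the two arguments of $T$ agree on $I$. On $A$, (8) yields $\|E\delta^l\|\le Cr_l$. Moreover, $E(w-\bar x)=Ed/2$ by (6), so (8) yields $\|E(w-y^j)\|\le Cr^2$. The two arguments therefore differ by $O(r\hat r)$.

It follows that $\tilde M-M_j-G=O(r\hat r^{\,\nu})$, and (10) proves ii. $\square$

The next lemma is the estimate behind the King–Werner method.

**Lemma 4** *Let $x,y\in\mathcal U$ with $\|y-\bar x\|\le e$, and let $s=-M(y)^{-1}F(x)$. Then $\|x+s-\bar x\|\le Ce^2$. Under* (A3),

$$
\|x+s-\bar x\|\le Ce\big(\|y-\tfrac12(x+\bar x)\|+e^{1+\nu}\big).
$$

**Proof.** We have $d+s=-M(y)^{-1}(\tilde M-M(y))d$. Apply (A2) for the first bound and (7) for the second. $\square$

## 4 The algorithm and its local convergence

Let $p$ be given by (2). Set $p_k=2$ for $k\le m+1$ and $p_k=p$ for $k\ge m+2$. Let $u^0,u^1,\dots$ run cyclically through the $m$ coordinate vectors with indices in $I$. If $m=0$, put $u^k=0$.

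**Algorithm 1 (Projected Interior-Point Newton Method with Memory)**

Select $x^0\in\mathcal B^\circ$, $\nu\in(0,1]$, $K\ge1$, and choice I or II. Stop if $R(x^0)=0$. Otherwise determine $A$, $I$ and $c$ as in Section 2.

For $k=0,1,2,\dots$:

1. Evaluate $\nabla f(x^k)$. Stop if $F(x^k)=0$.
2. For choice I, or if $k=0$, set $y^k=x^k$. Otherwise set
$$y^k=\tfrac12\big(x^k+P(x^k+S_{k-1}(x^k))\big).$$
3. Evaluate $\nabla^2f(y^k)$. Set $s^k=S_k(x^k)$ for choice I and $s^k=-M_k^{-1}F(x^k)$ for choice II.
4. With $\gamma_k=\min\{\frac12,\|s^k\|^5\}$, set
$$x^{k+1/2}=x^k+s^k+K\|s^k\|^{p_k}u^k,\qquad x^{k+1}=\gamma_kx^k+(1-\gamma_k)P(x^{k+1/2}).$$

Besides its two evaluations, an iteration needs one factorization of an $m\times m$ Hessian block and at most three solves with factored blocks. It also solves (4) and forms $m+1$ products with stored Hessians. The arithmetic is $O(n^3)$, as for a dense Newton step, but $m+1$ Hessians must be kept.

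The main result is the following.

**Theorem 5** *Let* (A1), (A2) *and* (OR) *hold, and write $e_k=\|x^k-\bar x\|$. There are constants $\rho,C_0,K_0>0$ such that the following holds whenever $K\ge1$ and $Ke_0\le\rho$. Algorithm 1 is well defined, and all $x^k$ and $y^k$ lie in $\mathcal B^\circ$. Either it stops at $\bar x$, or its iterates converge to $\bar x$ with these rates.*

i. *For all $k$, $\ e_{k+1}\le C_0Ke_k^2\le e_k/2$.*

ii. *If* (A3) *holds with the selected $\nu$, and $K\ge K_0$, then*

$$
e_{k+1}\le2K\,e_k^{\,p}\qquad\text{for all } k\ge m+2,
$$

*where $m=|\bar I|$ and $p>2$ is given by* (2).

**Proof.** We take $\rho\le1$ small enough for Lemma 2 and reduce it finitely many times below. All constants are independent of $k$ and $K$. Put $d^k=x^k-\bar x$ and $r_k=\|y^k-\bar x\|$. We use repeatedly that a point near $\bar x$ lies in $\mathcal B$ if its $A$-components equal $\bar x_A$.

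i. Assume inductively that $x^0,\dots,x^k$ and $y^0,\dots,y^{k-1}$ lie in $\mathcal U\cap\mathcal B^\circ$, and that $r_l\le e_l$ and assertion i hold for $l<k$. If the algorithm stops, then $x^k=\bar x$. So let $e_k>0$.

For choice II and $k\ge1$, Lemma 3 gives

$$
\|x^k+S_{k-1}(x^k)-\bar x\|\le Ce_ke_{k-1}.
$$

By (6), the projection in step 2 has no effect. Hence

$$
y^k-\tfrac12(x^k+\bar x)=\tfrac12\big(x^k+S_{k-1}(x^k)-\bar x\big). \tag{11}
$$

In all other cases $y^k=x^k$. Thus $y^k\in\mathcal U\cap\mathcal B^\circ$, and for some $\sigma_k\in\{\frac12,1\}$,

$$
\|y^k-\bar x-\sigma_kd^k\|\le C\rho e_k,\qquad e_k/4\le r_k\le e_k. \tag{12}
$$

Lemma 3 for choice I and Lemma 4 for choice II now give

$$
\|d^k+s^k\|\le Ce_k^2. \tag{13}
$$

In particular, $\|s^k\|=e_k(1+O(e_k))>0$. Since $Ke_k\le1$, we obtain

$$
K\|s^k\|^{p_k}=Ke_k^{p_k}+O(e_k^{p_k}).
$$

The point $x^{k+1/2}$ is within $O(e_k)$ of $\bar x$, so it lies in $\mathcal B$ by (6). Step 4 therefore yields $x^{k+1}\in\mathcal B^\circ$ and $\|x^{k+1}-x^{k+1/2}\|\le Ce_k^6$. Consequently,

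$$
\|d^{k+1}-Ke_k^{p_k}u^k\|\le\|d^k+s^k\|+Ce_k^{p_k}, \tag{14}
$$

$$
\|Ed^{k+1}\|=\gamma_k\|Ed^k\|\le2e_k^6. \tag{15}
$$

By (13) and (14), $e_{k+1}\le C_0Ke_k^2\le C_0\rho e_k$. Taking $C_0\rho\le\frac12$ completes the induction.

ii. If $m=0$, the assertion follows from (15). Let $m\ge1$. We prove that

$$
\|d^{k+1}-Ke_k^{p_k}u^k\|\le C_1e_k^{p_k}\quad\text{for all }k, \tag{16}
$$

provided $K\ge K_0=\max\{2,16\sqrt m\,C_1\}$. Here $C_1$ is determined by the constants in Lemmas 3 and 4 and in (13) and (14), so it does not depend on $K_0$.

For $k\le m+1$, (16) follows from (13) and (14). Let $k\ge m+2$, and assume (16) for all smaller indices. Then

$$
e_l\ge e_{l-1}^{\,p},\qquad \Big\|\frac{d^l}{e_l}-u^{l-1}\Big\|\le\frac{2C_1}K\le\frac1{8\sqrt m},\qquad 1\le l\le k. \tag{17}
$$

Put $j=k$ for choice I and $j=k-1$ for choice II, so that $j-m\ge1$. We check the hypotheses of Lemma 3 ii at $x=x^k$.

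1. For $j-m\le l<j$, part i and (12) give $r\le e_j\le C_0\rho e_l\le r_l/2$.

2. For the same $l$, we have $y^l-y^j=\sigma_ld^l+O(\rho e_l)$. By (17), $\|\delta^l-u^{l-1}\|\le1/(2\sqrt m)$ when $\rho$ is small. These $m$ vectors $u^{l-1}$ are all the coordinate vectors of $I$. The matrix in (4) is thus within $\frac12$ of a permutation matrix, so its inverse has norm at most $2$. Hence the memory is usable.

3. By (15), (17) and $p\le3$, we have $\|Ed^l\|\le2e_{l-1}^6\le2e_l^2$ for $1\le l\le k$. Since $\|E(y^l-\bar x)\|\le\|Ed^l\|$ and $e_l\le4r_l$, condition (8) holds.

By (17), $e_{k-i}\le e_k^{\,p^{-i}}$ for $0\le i\le k$. For choice I, Lemma 3 ii and (2) give

$$
\|d^k+s^k\|\le Ce_k^2\,e_{k-m}^\nu\le Ce_k^{\,2+\nu p^{-m}}=Ce_k^{\,p}.
$$

For choice II, Lemma 3 ii bounds the norm of (11) by $Ce_ke_{k-1}e_{k-m-1}^\nu$. Lemma 4 and (2) then give

$$
\|d^k+s^k\|\le C\big(e_k^{\,2+p^{-1}+\nu p^{-m-1}}+e_k^{\,2+\nu}\big)\le Ce_k^{\,p}.
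$$

In both cases (14) implies (16). Finally, (16) gives $e_{k+1}\le(K+C_1)e_k^p\le2Ke_k^p$. $\square$

There is no need to know $K_0$. The step $s^0$ does not depend on $K$, and $\|s^0\|/e_0\to1$ as $x^0\to\bar x$. The choice

$$K=\max\{1,\|s^0\|^{-1/2}\}$$

therefore satisfies both $K\ge K_0$ and $Ke_0\le\rho$ for every $x^0\ne\bar x$ close enough to $\bar x$.

By Lemma 1, part i covers every problem satisfying the hypotheses of [9, Thm. 9], and part ii covers those that also satisfy (A3).

## 5 Limits on the order of convergence

A *method of type II* is a deterministic rule that repeats the following cycle. It receives $f(x^k)$ and $\nabla f(x^k)$, selects $y^k$, receives $\nabla^2f(y^k)$, and selects $x^{k+1}$. It may use all earlier data and unlimited computation, and its points need not be feasible. A method that stops is regarded as repeating its last point. The method is of *type I* if $y^k=x^k$ for all $k$.

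**Theorem 6** *Let $n\ge m\ge5$ and $\mathcal B=[-1,1]^m\times[0,1]^{n-m}$. Fix a method and numbers $\mu,t$ as in one of these cases:*

- (a) *type I or II, $\mu=3$, $t=2$;*
- (b) *type I, $\mu=4$, $t=2+2^{2-m}$;*
- (c) *type II, $\mu=4$, $t=(1+\sqrt2)(1+2^{3-m/2})$.*

*For every sufficiently small $\varepsilon>0$ there are $f\in C^\mu(\mathbb R^n)$ and $x^0\in\mathcal B^\circ$ with the following properties. We have $\|\nabla^2f-\mathrm{Id}\|\le1/100$ everywhere, and the derivatives of orders $3,\dots,\mu$ are bounded by one. The solution $\bar x$ of* (1) *has $\bar I=\{1,\dots,m\}$ and $\bar A=\emptyset$. Moreover, $\|x^0-\bar x\|\le2\varepsilon$ and*

$$
\|x^k-\bar x\|\ge\tfrac12\,\varepsilon^{3t^k}\qquad\text{for all }k. \tag{18}
$$

**Proof.** We take $f(x)=\varphi(x_1,\dots,x_m)+\frac12\sum_{i>m}x_i^2$. The first $m$ components of $x^0$ are zero. The others are positive, with total norm at most $\varepsilon/2$. Only $\varphi$ remains to be constructed, so we identify points with their first $m$ components. Let $|\cdot|_\mu$ be the largest supremum norm of the derivatives of orders $0,\dots,\mu$. Constants depend only on $m$.

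i. *The common construction.* In cases (a) and (b) let $v_k=x^k$. In case (c) let $v_{2k}=x^k$ and $v_{2k+1}=y^k$. We build functions $\varphi_i$ with minimizers $z_i$, affine functions $\ell_i$, and numbers $\xi_i>0$. For a unit vector $w_0$, begin with

$$
\xi_0=\varepsilon,\quad z_0=\varepsilon w_0,\quad \varphi_0(x)=\tfrac12\|x-z_0\|^2,\quad \ell_0(x)=w_0^Tx .
$$

For $j<0$ put $\xi_j=1$ and $\ell_j\equiv1$.

At stage $i$, answer the method using $\varphi_i$ until it selects $v_{i+1}$. Choose a unit vector $w_{i+1}$ orthogonal to the at most $m-1$ vectors $v_l-z_i$ with $i-m+3\le l\le i+1$. Set

$$
\ell_{i+1}(x)=w_{i+1}^T(x-z_i),\qquad \pi_i=\frac{\xi_{i+1}}{q_i(z_i)}\,\ell_{i+1}q_i,\qquad \varphi_{i+1}=\varphi_i-\pi_i .
$$

Thus every $\ell_j$ vanishes at $v_l$ for $j-m+2\le l\le j$. We shall choose $\xi_{i+1}$ and the smooth function $q_i$ so that $\pi_i$ changes no earlier answer and

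$$
\xi_{i+1}\le\xi_i/100,\qquad \sum_i|\pi_i|_\mu\le1/100. \tag{19}
$$

As long as (19) holds, all Hessians are within $1/100$ of $\mathrm{Id}$. Since $\nabla\varphi_{i+1}(z_i)=-\xi_{i+1}w_{i+1}$, it follows that

$$
\|z_{i+1}-z_i-\xi_{i+1}w_{i+1}\|\le\xi_{i+1}/99 .
$$

Summing these bounds and using $\ell_j(v_j)=0$, we get

$$
|\ell_j(z_i)-\xi_j|\le\xi_j/40,\qquad \|v_j-z_i\|\ge\xi_j/2\qquad(0\le j\le i). \tag{20}
$$

The bounds on $\pi_i$ below use (20) only up to stage $i$, so (19) and (20) are established together by induction.

The limit $\varphi=\lim\varphi_i$ exists in $C^\mu$ and reproduces every answer. Its minimizer $\lim z_i$ has norm at most $1.02\,\varepsilon$ and distance at least $\xi_j/2$ from $v_j$. It remains to choose $q_i$ and $\xi_{i+1}$.

Fix a smooth function $\chi$ that equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$. At stage $i$ write

$$
\chi_h(x)=\chi((x-z_i)/h),\qquad \rho_i=\xi_{i-m+2}/4 .
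$$

The *shell* of $\chi_h$ is the set $\{x:h/2\le\|x-z_i\|\le h\}$.

Call $v_l$ *recent* if $i-m+3\le l\le i$. By (20), all older $v_l$ lie outside the closed ball of radius $\rho_i$ about $z_i$. Every $q_i$ below is supported in this ball. Since $\ell_{i+1}$ vanishes at recent points, the answers at $v_0,\dots,v_i$ are preserved if

$$
q_i=0\ \text{ at recent gradient points},\qquad \nabla q_i=0\ \text{ at recent Hessian points}. \tag{21}
$$

Call an affine function *admissible* if it is a combination of $\ell_{i-3},\dots,\ell_i$ whose coefficients have absolute sum at most one. Its gradient has norm at most one. As $m\ge5$, its absolute value at $z_i$ is at most $8\rho_i$. For $h\le1$ and admissible $\psi,\psi'$, the product rule gives

$$
|\ell_{i+1}\chi_h|_\mu\le Ch^{1-\mu},\qquad |\ell_{i+1}\psi\psi'\chi_{\rho_i}|_4\le C/\rho_i. \tag{22}
$$

ii. *Cases (a) and (b).* In case (a), choose $h\in\{4^{-l}\xi_i:1\le l\le i+2\}$ whose shell contains none of $y^0,\dots,y^i$. This is possible because these $i+2$ shells are disjoint. Set

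$$
q_i=\chi_h,\qquad \xi_{i+1}=\varepsilon^{i+1}\xi_i^2 .
$$

Then $\pi_i$ vanishes near each earlier gradient point and is affine near each earlier Hessian point. Hence no answer changes. By (22), $|\pi_i|_3\le C16^i\varepsilon^{i+1}$.

In case (b), set

$$
q_i=\ell_i^2\chi_{\rho_i},\qquad \xi_{i+1}=\varepsilon^{i+1}\xi_i^2\,\xi_{i-m+2}.
$$

Then (21) holds, and (20) and (22) give $|\pi_i|_4\le C\varepsilon^{i+1}$.

In both cases (19) holds for small $\varepsilon$. Write $\xi_i=\varepsilon^{N_i}$. In case (b),

$$
N_{i+1}+i+3=2(N_i+i+2)+N_{i-m+2},
$$

and in case (a) the last term is absent. In case (b) we also have $2+t^{2-m}\le t$. Induction gives $N_i+i+2\le3t^i$ in both cases, which proves (18).

iii. *Case (c): the exponents.* Put $\eta=2^{3-m/2}$ and $\omega=1+\sqrt2$. We take $\xi_{2k-1}=\varepsilon^{\alpha_k}$ and $\xi_{2k}=\varepsilon^{\beta_k}$, and use an auxiliary exponent $\theta_k$. Start with $\alpha_0=\theta_0=0$ and $\beta_0=1$, and set

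$$
\alpha_{k+1}=(1+\eta)\beta_k+\theta_k .
$$

Depending on the position of $y^k$, we use one of the updates

$$
\beta_{k+1}=2(1+\eta)\beta_k+\theta_k,\qquad \theta_{k+1}=\beta_k, \tag{23}
$$

$$
\beta_{k+1}=2(1+\eta)\beta_k+\theta_k/2,\qquad \theta_{k+1}=\alpha_{k+1}. \tag{24}
$$

Direct substitution shows by induction that, for any sequence of updates,

$$
\theta_k\le\beta_k,\qquad 3\alpha_k\le2\beta_k+\theta_k/2,\qquad \beta_{k+1}\ge2\beta_k. \tag{25}
$$

Also $\alpha_{k+1}-\beta_k\ge\eta$ and $\beta_{k+1}-\alpha_{k+1}\ge\frac12$. This gives the first part of (19) for small $\varepsilon$.

Let $\Lambda_k=\beta_k+\theta_k/\omega$. Since $2+1/\omega=\omega$, the two updates give, respectively,

$$
\Lambda_{k+1}=(\omega+2\eta)\beta_k+\theta_k,\qquad
\Lambda_{k+1}=\omega(1+\eta)\beta_k+\big(\tfrac12+\tfrac1\omega\big)\theta_k .
$$

Both are at most $t\Lambda_k$. Hence $\beta_k\le t^k$, which yields (18) once the construction is complete.

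Let $j_0=\lfloor(m-3)/2\rfloor$ and $i\in\{2k,2k+1\}$. Then $i-m+2\le2(k-j_0)$ and $2^{-j_0}\le\eta/2$. By (25), $\rho_i\ge\frac14\varepsilon^{\eta\beta_k/2}$. It therefore suffices to find $q_i$ satisfying (21) and

$$
|\pi_i|_4\le C\varepsilon^{\eta\beta_k}/\rho_i. \tag{26}
$$

Indeed, $\beta_k\ge2^k$, so the sum of these bounds tends to zero with $\varepsilon$.

iv. *Case (c): the perturbations.* We maintain a function $\kappa_k$ that is admissible at stage $2k$, vanishes at the recent Hessian points, and satisfies

$$
|\kappa_k(z_{2k})|\ge\varepsilon^{\theta_k}/10 .
$$

Initially $\kappa_0=\ell_{-1}\equiv1$.

At stage $i=2k$ take $q_i=\ell_i\kappa_k\chi_{\rho_i}$. Then (21) holds. Estimate (26) follows from (20), (22) and $\alpha_{k+1}-\beta_k-\theta_k=\eta\beta_k$.

At stage $i=2k+1$ write $z=z_i$, $\xi=\xi_{2k}$ and $\xi'=\xi_{2k-1}\ge100\xi$. Choose

$$
\psi=c_1\ell_{2k}+c_2\ell_{2k-1}\quad\text{with}\quad |c_1|+|c_2|=1,\quad \psi(y^k)=0 .
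$$

This function vanishes at every recent point except possibly $x^k$. We distinguish two cases.

*1. Suppose $|\psi(z)|\ge\xi/8$.* Use (23), and set $q_i=\ell_i\psi\chi_{\rho_i}$ and $\kappa_{k+1}=\psi$. Then (21) holds. Estimate (26) follows from (20), (22) and $\beta_{k+1}-\alpha_{k+1}-\beta_k=\eta\beta_k$. Furthermore,

$$
|\psi(z_{i+1})|\ge\xi/8-2\xi_{i+1}\ge\xi/10,
$$

as required of $\kappa_{k+1}$.

*2. Suppose $|\psi(z)|<\xi/8$.* Use (24), and set $\kappa_{k+1}=\ell_i$. This function has the required properties by (20). Choose $h\in\{\xi'/4,\xi'/16,\xi'/64\}$ whose shell contains neither $x^k$ nor $y^k$. Then $h\le\rho_i$ and $\nabla\chi_h(y^k)=0$, and $\chi_h$ vanishes near $v_0,\dots,v_{2k-1}$.

If $\|x^k-z\|>h$, take $q_i=\chi_h$. This satisfies (21) and $q_i(z)=1$.

Otherwise $\|x^k-z\|<h/2$, and we take

$$
q_i=\psi(x^k)^2\chi_h-\psi^2\chi_{\rho_i}.
$$

Both cutoffs equal one at $x^k$, so (21) holds again. To bound $q_i(z)$, note that (20) and $|\psi(z)|<\xi/8$ give $|c_2|\,\ell_{2k-1}(z)\le1.15\,\xi$. Hence $|c_2|\le1/80$, and then

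$$
|c_2|\,\ell_{2k-1}(z)\ge\big(\tfrac{79}{80}\cdot\tfrac{39}{40}-\tfrac18\big)\xi\ge0.8\,\xi .
$$

Since $\|x^k-z\|<\xi'/8$, the ratio $\ell_{2k-1}(x^k)/\ell_{2k-1}(z)$ lies in $[\frac56,\frac76]$. Together with $\ell_{2k}(x^k)=0$, this gives $\xi/2\le|\psi(x^k)|\le2\xi$. Thus $q_i(z)\ge\xi^2/5$.

For either form of $q_i$, (22) yields

$$
|\pi_i|_4\le C\xi_{i+1}\Big(\frac1{(\xi')^3}+\frac1{\xi^2\rho_i}\Big).
$$

By (24) and (25), this implies (26). $\square$

The functions in Theorem 6 satisfy (A1), (A2) and the strong second order condition with uniform constants. In cases (b) and (c) they also satisfy (A3) uniformly with $\nu=1$, so the constants of Theorem 5 can be chosen the same for all of them.

Theorem 6 rules out any guarantee of q-order or r-order above $t$ on a starting neighborhood whose size is uniform over the class. In this worst case sense it has three consequences for deterministic methods.

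- Order two in [9] cannot be improved under the hypotheses of that paper.
- For type I and $C^4$ objectives, the best order lies between $2+\frac34\,2^{-m}$ and $2+4\cdot2^{-m}$. The first bound holds because, for $\nu=1$, (2) gives $p-2\ge(2+2^{-m})^{-m}\ge\frac34\,2^{-m}$.
- For type II and $C^4$ objectives, the best order exceeds $1+\sqrt2$ for every $m$ and tends to $1+\sqrt2$ as $m\to\infty$.

## 6 A simple example

Consider

$$
f(x)=\tfrac12x_1^2+\tfrac13x_1^3+\tfrac12x_2^2\quad\text{on }[-\tfrac14,\tfrac14]\times[0,1].
$$

The solution $\bar x=0$ is degenerate in its second component, and $m=1$. Here $M(x)=\operatorname{diag}(1+2x_1,1)$. With the Hessian evaluated at $x$, the uncorrected step gives

$$
x_1+\tilde s_1=\frac{x_1^2}{1+2x_1}.
$$

Identifying the active bound and approaching it quickly therefore still leaves order two.

If the memory is usable, the interpolation is exact and $G=\operatorname{diag}(\tilde s_1,0)$. The corrected step is then Chebyshev's step:

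$$
x_1+S_j(x)_1=\frac{x_1^3(2+3x_1)}{(1+2x_1)^3}.
$$

Thus the stored Hessians remove the quadratic error. What dominates the next error is the displacement in step 4, and choice I with $\nu=1$ has order $1+\sqrt2$. In general, (16) shows that the order in Theorem 5 ii is exactly $p$ when $m\ge1$.

## 7 Conclusions

Under the standard second order sufficient condition and a Hölder condition on the third derivative, one gradient and one Hessian per iteration suffice for local q-order greater than two. The iterates remain strictly feasible, and strict complementarity is not needed. For each choice the order depends only on the Hölder exponent and the number of inactive variables, so degenerate bounds do not reduce it. For deterministic methods on $C^4$ objectives, the orders are nearly optimal in the sense of Section 5.

These results are asymptotic and assume exact arithmetic. The higher order is proved from iteration $m+2$ on, and $m+1$ Hessians are stored, so we make no claim of practical gains on large problems. The exact optimal orders for fixed $m$ remain open, as do the corresponding questions for randomized methods and smoother objectives.

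## References

[1] Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Programming*, 178:327–360, 2019.

[2] J. F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, 29:161–186, 1994.

[3] R. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.*, 20:327–341, 1973.

[4] T. F. Coleman and Y. Li. On the convergence of interior-reflective Newton methods for nonlinear minimization subject to bounds. *Math. Programming*, 67:189–224, 1994.

[5] A. Cordero, J. L. Hueso, E. Martínez, and J. R. Torregrosa. A modified Newton-Jarratt's composition. *Numer. Algorithms*, 55:87–99, 2010.

[6] H. Dan, N. Yamashita, and M. Fukushima. A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions. *Math. Oper. Res.*, 27(4), 2002.

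[7] A. N. Daryina, A. F. Izmailov, and M. V. Solodov. A class of active-set Newton methods for mixed complementarity problems. *SIAM J. Optim.*, 15:409–429, 2005.

[8] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.*, 9:14–32, 1998.

[9] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich. Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption. *Math. Programming*, 86:615–635, 1999. Theorem numbers refer to report CRPC-TR97759.

[10] J. Jankowska. Theory of multivariate secant methods. *SIAM J. Numer. Anal.*, 16:547–562, 1979.

[11] C. Kanzow and A. Klug. On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints. *Comput. Optim. Appl.*, 35:177–197, 2006.

[12] R. F. King. Tangent methods for nonlinear equations. *Numer. Math.*, 18:298–304, 1972.

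[13] C.-P. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

[14] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[15] Y. Pei, Y. Lin, M. S. Louzeiro, and D. Zhu. A second-order algorithm based on affine scaling interior-point methods for nonlinear optimization with bound constraints. arXiv:2603.05022, 2026.

[16] E. Polak. A globally converging secant method with applications to boundary value problems. *SIAM J. Numer. Anal.*, 11:529–537, 1974.

[17] R. B. Schnabel and T.-T. Chow. Tensor methods for unconstrained optimization using second derivatives. *SIAM J. Optim.*, 1:293–315, 1991.

[18] J. F. Traub. *Iterative Methods for the Solution of Equations.* Prentice-Hall, 1964.

[19] K. Welzel and R. A. Hauser. Approximating higher-order derivative tensors using secant updates. *SIAM J. Optim.*, 34:893–917, 2024.

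[20] W. Werner. Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung. *Numer. Math.*, 32:333–342, 1979.

[21] H. Woźniakowski. Maximal stationary iterative methods for the solution of operator equations. *SIAM J. Numer. Anal.*, 11:934–949, 1974.
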